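# On the Worst-case Loss of Temporal-difference Learning over All Discount Rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For any single discount rate, an adversary can make the discounted average of future reinforcements hard to predict. We ask whether one training sequence can be hard at every discount rate, and in particular whether it can defeat TD(0) at every rate. To answer this, we integrate the learner's loss over the logarithm of the horizon. For TD(0) with a lookup table of size $N$ and learning rate $\eta$, we prove that the integral is at most $(1+o(1))\ln(N/\eta)$ times the sum of the squared reinforcements, and that this is tight. The states and reinforcements are arbitrary, and no good predictor is assumed to exist. For a general finite set of instance vectors, a bound of this form holds if and only if the constant function is linear on the set. For infinite sets it can fail in two dimensions. We also show that the best constant attainable by any algorithm is exactly $\pi/2$, and we characterize the losses that an adversary can force at all discount rates simultaneously.

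## 1 Introduction

We consider the prediction problem of Schapire and Warmuth [16]. On trial $t$, a learner sees a vector $\mathbf x_t\in\mathbb R^N$, outputs an estimate $\hat y_t$ of

$$y_t(\gamma):=\sum_{k\ge0}\gamma^k r_{t+k},$$

and then sees the reinforcement $r_t$. Nothing is assumed about how the data are generated. The quantity $(1-\gamma)y_t(\gamma)$ is a weighted average of the future reinforcements over a *horizon* of $1/(1-\gamma)$ trials.

Suppose, to borrow their example, that $r_t$ is the price of a stock. A forecaster may be asked for its average over the coming week, month, year and decade. Reinforcement-learning systems likewise make predictions at many discount rates from one stream of data [3, 14]. If $|r_t|\le1$, then at any one rate an adversary can force a mean squared error above $1/4$ in the estimate of the average. But this adversary is built for that rate. Can a single sequence be hard at all rates? And what happens to Sutton's TD(0) algorithm [18] when the adversary also chooses the vectors through which it generalizes?

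To make these questions precise, let

$$L^\ell_\gamma(A,S):=(1-\gamma)^2\sum_{t=1}^{\ell}\bigl(y_t(\gamma)-\hat y_t(\gamma)\bigr)^2$$

be the loss of algorithm $A$ in estimating the averages on sequence $S$. We look for bounds of the form

$$\int_0^1 L^\ell_\gamma(A,S)\,\frac{d\gamma}{1-\gamma}\;\le\;C\sum_{t=1}^{\ell}r_t^2, \tag{1}$$

valid whenever the reinforcements vanish after trial $\ell$. We call the least such $C$ the *budget* of $A$.

The measure $d\gamma/(1-\gamma)$ is uniform in the logarithm of the horizon and has infinite mass. A finite budget therefore leaves little loss for a typical horizon. Specifically, on every infinite sequence with $|r_t|\le1$, the per-trial loss averaged over the horizons up to $H$ is at most

$$\frac{\bigl(\sqrt C+\sqrt{H/\ell}\bigr)^2}{\ln H}. \tag{2}$$

Our main result is that TD(0), run separately at each discount rate with one fixed learning rate $\eta$, has a finite budget under simple conditions. For a lookup table with $N$ entries and $\eta\le1/2$, the budget is

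$$\ln(N/\eta)+O(\ln\ln(N/\eta))$$

as $N/\eta\to\infty$. For an arbitrary finite set of instances, the budget is finite exactly when some $\mathbf u$ satisfies $\mathbf u\cdot\mathbf x=1$ on the whole set. The finiteness of the set matters: with instances $(1,\phi_t)$, $|\phi_t|\le1$, an adversary can hold every prediction of TD(0) at zero, at every discount rate.

We then consider arbitrary algorithms. The smallest possible budget is $\pi/2$. More precisely, an adversary can force per-trial loss $\varepsilon(\gamma)$ at all $\gamma$ simultaneously if and only if

$$\varepsilon(\gamma)\le\frac{1-\gamma}{1+\gamma}\Bigl(\sum_{k\ge0}f_k\gamma^k\Bigr)^2\quad\text{for all }\gamma$$

for some sequence with $\sum_k f_k^2\le1$. Reinforcements in $\{-1,+1\}$ suffice to do so.

The earlier worst-case analyses of temporal-difference learning by Schapire and Warmuth [16], Forster and Warmuth [4] and Li [11] fix $\gamma$ and compare the learner with the best linear predictor. They do not guarantee small loss when every such predictor is poor. Equation (1) has no comparison term.

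The closest work to ours concerns selective prediction. Drucker [2] discovered that a bounded sequence is predictable at most time scales. His forecaster chooses a random window in a $[0,1]$-valued sequence of length $n=2^k$ and predicts its mean with expected squared error at most $1/k$. Qiao and Valiant [15] proved a lower bound of $1/(64k)$, and Liu and Qiao [12] studied restricted choices of window. These forecasters are designed for the purpose and receive no instances. TD(0) instead bootstraps from old estimates that the adversary selects through the instances, and controlling this is the main difficulty here.

Section 2 gives the model, and Section 3 puts TD(0) in matrix form. Sections 4 and 5 prove the upper and lower bounds for TD(0). Section 6 treats arbitrary algorithms, and Section 7 discusses the results.

## 2 The prediction model

The instances come from a nonempty set $\mathcal X\subseteq\mathbb R^N$ of vectors of norm at most $X$. Trial $t$ has three steps:

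1. The instance $\mathbf x_t\in\mathcal X$ is revealed.
2. The learner outputs $\hat y_t(\gamma)$ for each $\gamma\in[0,1)$, measurably in $\gamma$.
3. The reinforcement $r_t$ is revealed.

We omit the argument $\gamma$ when it is clear. A sequence *ends at $\ell$* if $r_t=0$ for $t>\ell$, and it is *bounded* if $|r_t|\le1$ for all $t$. We write

$$dm(\gamma):=\frac{d\gamma}{1-\gamma},\qquad c_\gamma:=\frac{1+\gamma}{1-\gamma}.$$

The budget of $A$ on $\mathcal X$ is the least $C\le\infty$ for which (1) holds for all $\ell$ and all sequences ending at $\ell$.

Unmarked norms are Euclidean. For a matrix, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the induced operator norms. We use the standard inequality $\|\mathbf T\|^2\le\|\mathbf T\|_1\|\mathbf T\|_\infty$.

Bounds for sequences that end carry over to bounded sequences.

**Lemma 1:** *Let $\mu$ be a measure on $[0,1)$ such that $\int L^\ell_\gamma(A,S)\,d\mu\le C\|\mathbf r\|^2$ whenever $S$ ends at $\ell$. Then for every bounded $S$,*

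$$\int L^\ell_\gamma(A,S)\,d\mu\le\left(\sqrt{C\ell}+\Bigl(\int\frac{d\mu}{1-\gamma}\Bigr)^{1/2}\right)^2 .$$

**Proof** Set the reinforcements after trial $\ell$ to zero. The first $\ell$ predictions do not change, and $(1-\gamma)y_t$ changes by at most $\gamma^{\ell+1-t}$. The squares of these changes sum to at most $1/(1-\gamma)$. Now apply the triangle inequality. ■

Taking $\mu$ to be the restriction of $m$ to $[0,1-1/H]$ gives (2).

## 3 Temporal-difference algorithms

We use TD(0) in the form analyzed in [16], where it is also called TD$^*(0)$. It predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$ and updates by

$$\mathbf w_{t+1}=\mathbf w_t+\eta\delta_t\mathbf x_t,\qquad \delta_t:=r_t+\gamma\hat y_{t+1}-\hat y_t. \tag{3}$$

Solving for the *TD error* $\delta_t$ gives

$$\delta_t=\frac{r_t+\gamma\,\mathbf w_t\cdot\mathbf x_{t+1}-\mathbf w_t\cdot\mathbf x_t}{1-\eta\gamma\,\mathbf x_t\cdot\mathbf x_{t+1}}. \tag{4}$$

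Unless stated otherwise, $\mathbf w_1=\mathbf 0$, the learning rate does not depend on $\gamma$, and $\eta>0$ satisfies $\eta X^2<1$. The update is then also defined for $\gamma=1$, which we use in the proofs.

We begin with a case in which the integral of the loss can be computed exactly. The result is an identity of Littlewood–Paley type.

**Theorem 2:** *Let $N=1$, $x_t=1$ and $\eta=1/(1+\gamma)$. Let $S$ end at $\ell$, and put $r_t=\hat y_t=0$ for $t\le0$. Then*

$$\int_0^1\sum_{t\in\mathbb Z}(y_t-\hat y_t)^2\,\frac{d\gamma}{c_\gamma}=\|\mathbf r\|^2 .$$

*In particular, this algorithm has budget at most $2$.*

**Proof** The update reduces to $\hat y_{t+1}=r_t+\gamma\hat y_t$. For $|z|=1$, the map from $\mathbf r$ to $\mathbf y-\hat{\mathbf y}$ has Fourier multiplier

$$\frac1{1-\gamma z}-\frac{\bar z}{1-\gamma\bar z}=\frac{(1+\gamma)(1-\bar z)}{|1-\gamma z|^2}.$$

Put $s=|1-z|^2$ and $a=(1-\gamma)^2/\gamma$, so that $|1-\gamma z|^2=\gamma(a+s)$. For $z\ne1$, the squared modulus of the multiplier has integral

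$$\int_0^1\frac{(1-\gamma^2)s}{\gamma^2(a+s)^2}\,d\gamma=\int_0^\infty\frac{s\,da}{(a+s)^2}=1$$

against $d\gamma/c_\gamma$. Parseval's identity gives the first claim. The second follows from $1-\gamma\le2/c_\gamma$. ■

When the instances vary, the algorithm is not time-invariant, and we work with matrices instead.

Let $S$ end at $\ell$. Add a trial $0$ with $\mathbf x_0=\mathbf x_1$, $r_0=0$ and $\mathbf w_0=\mathbf 0$. This leaves $\mathbf w_1=\mathbf 0$. Index vectors by $0,\dots,\ell$, and let $\mathbf Z$ be the shift: $(\mathbf Z\mathbf f)_t=f_{t+1}$ for $t<\ell$, and $(\mathbf Z\mathbf f)_\ell=0$.

Given labels $\mathbf q$, the Widrow–Hoff algorithm computes

$$\mathbf v_0=\mathbf 0,\qquad p_t=\mathbf v_t\cdot\mathbf x_t,\qquad \mathbf v_{t+1}=\mathbf v_t+\eta(q_t-p_t)\mathbf x_t .$$

Thus $\mathbf p=\mathbf G\mathbf q$, where $\mathbf G$ is strictly lower triangular with entries

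$$G_{t\tau}=\eta\,\mathbf x_t^T(\mathbf I-\eta\mathbf x_{t-1}\mathbf x_{t-1}^T)\cdots(\mathbf I-\eta\mathbf x_{\tau+1}\mathbf x_{\tau+1}^T)\,\mathbf x_\tau. \tag{5}$$

The usual progress calculation [1] gives

$$\|\mathbf v_{t+1}\|^2-\|\mathbf v_t\|^2\le\eta(q_t^2-p_t^2)-\eta(1-\eta X^2)(q_t-p_t)^2. \tag{6}$$

Summing over $t$ shows that $\|\mathbf G\|\le1$. Hence $\mathbf P:=\mathbf Z\mathbf G$ has norm at most $1$. Note that $\mathbf P$ does not depend on $\gamma$.

The predictions of TD(0) are $\hat{\mathbf y}=\mathbf G\mathbf q$, where $\mathbf q=\mathbf r+\gamma\mathbf Z\hat{\mathbf y}$. (The last label is irrelevant.) So $\mathbf q=\mathbf r+\gamma\mathbf P\mathbf q$, while $\mathbf y=\mathbf r+\gamma\mathbf Z\mathbf y$. With $h=\gamma/(1-\gamma)$, define

$$\mathbf J_h:=\bigl(\mathbf I+h(\mathbf I-\mathbf P)\bigr)^{-1}=(1-\gamma)(\mathbf I-\gamma\mathbf P)^{-1}.$$

Define $\mathbf F_h$ in the same way with $\mathbf Z$ in place of $\mathbf P$, and let $\boldsymbol\Delta_h:=\mathbf F_h-\mathbf J_h$. Then $\boldsymbol\Delta_h\mathbf r=\gamma(1-\gamma)\mathbf Z(\mathbf y-\hat{\mathbf y})$, so

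$$\|\boldsymbol\Delta_h\mathbf r\|^2=\gamma^2L^\ell_\gamma(\mathrm{TD}(0),S). \tag{7}$$

Finally, transposition runs TD(0) backward in time. By (5), the vector $\mathbf b=\mathbf P^T\mathbf f$ is computed by

$$\mathbf z_\ell=\mathbf 0,\qquad b_t=\mathbf z_t\cdot\mathbf x_t,\qquad \mathbf z_{t-1}=\mathbf z_t+\eta(f_{t-1}-b_t)\mathbf x_t. \tag{8}$$

If $\mathbf f=\boldsymbol\rho+\gamma\mathbf P^T\mathbf f$ with $\gamma\in[0,1]$, then (8) is a run of TD(0) on the instances $\mathbf x_\ell,\dots,\mathbf x_0$ with reinforcements $\rho_{\ell-1},\dots,\rho_0$. Its TD errors are the numbers $f_{t-1}-b_t$.

## 4 Upper bounds for TD(0)

We first prove a general lemma and then apply it to lookup tables and to finite instance sets. The idea is that the error operators at distant horizons are nearly orthogonal. The method comes from the Cotlar–Stein lemma [17] and from square-function estimates for accretive operators [13].

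**Lemma 3:** *Let $S$ end at $\ell$. Suppose that $B\ge1$ and $\kappa\ge2$ satisfy, for all $h>0$ and all $\mathbf f$,*

*(a) $\|\mathbf J_h\|_1\le B$ and $\|\mathbf J_h\|_\infty\le B$;*

*(b) $\|(\mathbf I-\mathbf P)\mathbf f\|_1\le\kappa\|(\mathbf I-\mathbf Z^T)\mathbf f\|_1$;*

*(c) $\|(\mathbf I-\mathbf Z)\mathbf f\|_1\le\kappa\|(\mathbf I-\mathbf P^T)\mathbf f\|_1$.*

*Then, with $M=4B^2\kappa$,*

$$\int L^\ell_\gamma(\mathrm{TD}(0),S)\,dm\le(\ln M+2\ln\ln M+24)\,\|\mathbf r\|^2 .$$

**Proof** If $\mathbf g=\mathbf J_h\mathbf f$, then $\mathbf g\cdot(\mathbf f-\mathbf g)=h\,\mathbf g^T(\mathbf I-\mathbf P)\mathbf g\ge0$. It follows that

$$\|\mathbf J_h-\tfrac12\mathbf I\|\le\tfrac12,\qquad \|(\mathbf I-\mathbf J_h)\mathbf f\|^2\le\mathbf f^T(\mathbf I-\mathbf J_h)\mathbf f. \tag{9}$$

The same holds for $\mathbf F_h$. In particular, $\mathbf J_h$, $\mathbf I-\mathbf J_h$ and $\boldsymbol\Delta_h$ have norm at most $1$.

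Let $h\le k$. We bound the four terms in

$$\boldsymbol\Delta_h\boldsymbol\Delta_k^T=\bigl[(\mathbf I-\mathbf J_h)-(\mathbf I-\mathbf F_h)\bigr]\bigl[\mathbf F_k^T-\mathbf J_k^T\bigr].$$

Since $\mathbf I-\mathbf J_h=h\mathbf J_h(\mathbf I-\mathbf P)$, we have $\mathbf J_k(\mathbf I-\mathbf J_h)=(h/k)(\mathbf I-\mathbf J_k)\mathbf J_h$. Applying (9) to $\mathbf f=\mathbf J_k^T\mathbf a$ gives

$$\|(\mathbf I-\mathbf J_h)\mathbf J_k^T\mathbf a\|^2\le\mathbf a^T\mathbf J_k(\mathbf I-\mathbf J_h)\mathbf J_k^T\mathbf a\le(h/k)\|\mathbf a\|^2 .$$

The same argument bounds $(\mathbf I-\mathbf F_h)\mathbf F_k^T$.

For the mixed terms, note that $\|\mathbf F_h\|_1,\|\mathbf F_h\|_\infty\le1$. Conditions (a), (b) and (c) give

$$\|(\mathbf I-\mathbf J_h)\mathbf F_k^T\|_1\le hB\kappa\,\|(\mathbf I-\mathbf Z^T)\mathbf F_k^T\|_1=\frac{hB\kappa}{k}\|\mathbf I-\mathbf F_k^T\|_1\le\frac{2B\kappa h}{k},$$

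$$\|(\mathbf I-\mathbf F_h)\mathbf J_k^T\|_1\le h\kappa\,\|(\mathbf I-\mathbf P^T)\mathbf J_k^T\|_1=\frac{h\kappa}{k}\|\mathbf I-\mathbf J_k^T\|_1\le\frac{2B\kappa h}{k}.$$

Both matrices have $\infty$-norm at most $2B$, so both have Euclidean norm at most $\sqrt{Mh/k}$. Altogether,

$$\|\boldsymbol\Delta_h\boldsymbol\Delta_k^T\|\le4\sqrt{Mh/k}. \tag{10}$$

Now let $D=\ln M+2\ln\ln M$, fix $s\in[0,D)$, and put $h_j=e^{s+jD}$. Stack finitely many of the matrices $\boldsymbol\Delta_{h_j}$ into a matrix $\mathbf T$. The norm of the symmetric block matrix $\mathbf T\mathbf T^T$ is at most the largest row sum of the norms of its blocks. By (10), this is at most

$$1+\frac{8\sqrt M}{e^{D/2}-1}\le1+\frac{10}{\ln M},$$

since $e^{D/2}=\sqrt M\ln M\ge5$ for $M\ge8$. Therefore

$$\sum_{j\in\mathbb Z}\|\boldsymbol\Delta_{h_j}\mathbf r\|^2\le\Bigl(1+\frac{10}{\ln M}\Bigr)\|\mathbf r\|^2.$$

Integrating over $s$ and using $D\le2\ln M$, we obtain

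$$\int_0^\infty\|\boldsymbol\Delta_h\mathbf r\|^2\,\frac{dh}h\le(D+20)\|\mathbf r\|^2 .$$

Since $dh/h=d\gamma/(\gamma(1-\gamma))$, equation (7) shows that the left side is $\int\gamma L^\ell_\gamma\,dm$. It remains to add $\int_0^1L^\ell_\gamma\,d\gamma$. This is at most $4\|\mathbf r\|^2$, because $(1-\gamma)(\mathbf y-\hat{\mathbf y})=(\mathbf F_h-\mathbf G\mathbf J_h)\mathbf r$. ■

Conditions (b) and (c) have direct interpretations. Let $\mathbf 1_\tau$ be the indicator vector of $\{\tau,\dots,\ell\}$. These vectors are the columns of $(\mathbf I-\mathbf Z^T)^{-1}$, so (b) is equivalent to

$$\|(\mathbf I-\mathbf P)\mathbf 1_\tau\|_1\le\kappa\quad\text{for all }\tau. \tag{11}$$

This says that Widrow–Hoff learns a constant with bounded total absolute error.

For (c), suppose that every run of TD(0) on $\mathcal X$ with $\gamma=1$ and zero start vector satisfies

$$\sum_{t\le n}|\delta_t|\le V\sum_{t\le n}|r_t|\quad\text{for all }n. \tag{12}$$

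Apply this to (8) with $\boldsymbol\rho=(\mathbf I-\mathbf P^T)\mathbf f$. Since $f_{t-1}-f_t=(f_{t-1}-b_t)-\rho_t$ and $f_\ell=\rho_\ell$, condition (c) holds whenever $\kappa\ge V+2$.

We first apply the lemma to a *lookup table*, where $\mathcal X$ is the standard basis of $\mathbb R^N$. We call the index of $\mathbf x_t$ the *state* on trial $t$.

**Theorem 4:** *For a lookup table with $N$ entries and $0<\eta\le1/2$, the budget of* TD(0) *is at most*

$$\ln\frac{12N}\eta+2\ln\ln\frac{12N}\eta+24 .$$

**Proof** We verify Lemma 3 with $B=1$ and $\kappa=3N/\eta$.

If trials $\tau<t$ have the same state, then $G_{t\tau}=\eta(1-\eta)^j$, where $j$ counts the visits to that state strictly between them. All other entries vanish. So $\mathbf G$ and $\mathbf P$ are nonnegative, with row and column sums at most $1$. The same is true of $\mathbf J_h=(1-\gamma)\sum_j\gamma^j\mathbf P^j$, which proves (a).

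Entry $t$ of $(\mathbf I-\mathbf P)\mathbf 1_\tau$ is $0$ for $t<\tau$ and $1$ for $t=\ell$. Otherwise it is $(1-\eta)^j$, where $j$ counts the visits during trials $\tau,\dots,t$ to the state of trial $t+1$. Each state contributes each exponent at most once. The left side of (11) is therefore at most $1+N/\eta$, which proves (b).

For (c), we prove (12) with $V=N/(1-\eta)^2$. This suffices because $V+2\le6N\le\kappa$. We use a potential that measures the spread of the table. Related potentials appear in the study of consensus [8].

Consider a run with $\gamma=1$. Write $[a]$ for the unit mass at $a\in\mathbb R$, and define

$$\nu_t:=\sum_{i=1}^N[w_{t,i}]-\eta[\hat y_t],\qquad \Phi_t:=\iint|a-b|\,d\nu_t(a)\,d\nu_t(b).$$

The measure $\nu_t$ is nonnegative because $\hat y_t$ is an entry of the table. Thus $\Phi_t\ge0$ and $\Phi_1=0$.

Put $q=r_t+\hat y_{t+1}$. The update replaces the entry $\hat y_t$ by $c=(1-\eta)\hat y_t+\eta q$, so

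$$\nu_{t+1}-\nu_t=[c]-(1-\eta)[\hat y_t]-\eta[\hat y_{t+1}].$$

With $g(a):=\int|a-b|\,d(\nu_t+\nu_{t+1})(b)$, it follows that

$$\Phi_{t+1}-\Phi_t=g(c)-(1-\eta)g(\hat y_t)-\eta g(\hat y_{t+1}).$$

Since $\nu_{t+1}$ has mass at least $1-\eta$ at $c$, the function $g(a)-(1-\eta)|a-c|$ is convex. Also $|\hat y_t-c|=\eta|\delta_t|$ and $|q-c|=(1-\eta)|\delta_t|$. Hence

$$g(c)-(1-\eta)g(\hat y_t)-\eta g(q)\le-2\eta(1-\eta)^2|\delta_t| .$$

Finally, $g$ is $2N$-Lipschitz and $q-\hat y_{t+1}=r_t$, so

$$\Phi_{t+1}-\Phi_t\le2N\eta|r_t|-2\eta(1-\eta)^2|\delta_t| .$$

Summing over $t$ proves (12). ■

For general instances, the matrices are no longer nonnegative. We use instead the following fact, proved in the appendix. For every finite $\mathcal X$ and every $\eta>0$ with $\eta X^2<1$, there is a constant $V$ such that all runs of TD(0) satisfy

$$\sum_{t\le n}|\delta_t|\le V\Bigl(\|\mathbf w_1\|+\sum_{t\le n}|r_t|\Bigr). \tag{13}$$

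What matters is that the same $V$ works for every $\gamma\in[0,1]$.

**Theorem 5:** *Let $\mathcal X$ be finite, and suppose that some $\mathbf u$ satisfies $\mathbf u\cdot\mathbf x=1$ for all $\mathbf x\in\mathcal X$. Then* TD(0) *has a finite budget on $\mathcal X$ for every $0<\eta<1/X^2$.*

**Proof** We verify Lemma 3 with $B=1+2V$ and $\kappa=2+V(1+\|\mathbf u\|)$. Condition (c) holds because (13) implies (12).

For (b), run Widrow–Hoff on the labels $\mathbf 1_\tau$. From trial $\tau$ on, $\mathbf v_t-\mathbf u$ is a run of TD(0) with $\gamma=0$, zero reinforcements and start vector $-\mathbf u$. Its TD errors are $1-p_t$. By (13), the left side of (11) is at most $1+V\|\mathbf u\|$.

For (a), take any $\boldsymbol\rho$, and let $\mathbf q=(\mathbf I-\gamma\mathbf P)^{-1}\boldsymbol\rho$ and $\mathbf p=\mathbf G\mathbf q$. Then $\mathbf p$ lists the predictions of TD(0) on the reinforcements $\boldsymbol\rho$. Let $\boldsymbol\delta=(\delta_0,\dots,\delta_{\ell-1})$ be the TD errors. We have $p_t=\rho_t+\gamma p_{t+1}-\delta_t$ for $t<\ell$, and $|p_\ell|\le\|\boldsymbol\delta\|_1$ by (3). Hence

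$$(1-\gamma)\|\mathbf p\|_1\le\|\boldsymbol\rho\|_1+2\|\boldsymbol\delta\|_1\le B\|\boldsymbol\rho\|_1 .$$

Since $\mathbf J_h\boldsymbol\rho=(1-\gamma)(\boldsymbol\rho+\gamma\mathbf Z\mathbf p)$, this gives $\|\mathbf J_h\|_1\le B$. The same calculation for the backward run (8) gives $\|\mathbf J_h\|_\infty=\|\mathbf J_h^T\|_1\le B$. ■

These theorems also have a consequence that involves no averaging over $\gamma$.

**Corollary 6:** *Under the conditions of Theorem 4 or 5, every bounded sequence $S$ satisfies*

$$\lim_{\gamma\to1}\ \liminf_{\ell\to\infty}\ \frac{L^\ell_\gamma(\mathrm{TD}(0),S)}\ell=0 .$$

**Proof** Call the inner limit $\underline L(\gamma)$. By the proof of Lemma 1, it is unchanged if, for each $\ell$, we truncate the reinforcements after trial $\ell$. Fatou's lemma then gives $\int\underline L\,dm<\infty$.

The derivative of $\mathbf J_h$ with respect to $\ln h$ is $-(\mathbf I-\mathbf J_h)\mathbf J_h$, which has norm at most $1$. The same holds for $\mathbf F_h$. By (7), $\gamma\sqrt{\underline L(\gamma)}$ is therefore a $2$-Lipschitz function of $\ln h$. It is also square-integrable, so it tends to zero. ■

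## 5 Lower bounds for TD(0)

We first show that the leading term of Theorem 4 is exact, even on arbitrarily long sequences.

**Theorem 7:** *Consider a lookup table with $N$ entries and $0<\eta\le1/2$. Let $\ell$ be a multiple of $n=N\lfloor1/\eta\rfloor$. There is a sequence $S$ ending at $\ell$, with $r_1,\dots,r_\ell\in\{-1,+1\}$, such that*

$$\int_0^{1-1/n}L^\ell_\gamma(\mathrm{TD}(0),S)\,dm\ge\bigl(\ln(N/\eta)-7\bigr)\ell .$$

**Proof** Visit the states cyclically, and divide the trials into blocks of length $n$. Suppose first that the reinforcements are $1$ on one block and $0$ elsewhere. The table is zero when the block starts, and it stays nonnegative. By (3), one pass through the states raises its largest entry by at most $2\eta$. So all predictions in the block are at most $2$.

On the $j$th trial from the end of the block, $(1-\gamma)y_t=1-\gamma^j$. Using $a^2\ge2a-1$, the loss on the block is at least

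$$\sum_{j=1}^n\bigl(1-2\gamma^j-4(1-\gamma)\bigr)\ge n-\frac2{1-\gamma}-4n(1-\gamma).$$

Its integral against $m$ over $[0,1-1/n]$ is at least $n(\ln n-6)\ge n(\ln(N/\eta)-7)$.

Now give each block a constant reinforcement with an independent random sign. The prediction errors are linear in the reinforcements, so the expected loss is the sum of the losses of the single-block sequences. Some choice of signs attains at least this expectation. ■

Next we show that neither assumption of Theorem 5 can be dropped.

**Theorem 8:** *The budget of* TD(0) *is infinite in each of the following cases.*

1. *$\mathcal X$ is finite, $\eta X^2<1$, and no $\mathbf u$ satisfies $\mathbf u\cdot\mathbf x=1$ on all of $\mathcal X$.*
2. *$\mathcal X=\{(1,\phi):|\phi|\le1\}$ and $\eta<1/2$. Here a single bounded sequence gives $\hat y_t=0$ for all $t$, and $L^\ell_\gamma/\ell\to1$, for every $\gamma$ and every such $\eta$.*

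**Proof** By (2) and Fatou's lemma, it suffices to find a bounded sequence on which $\liminf_\ell L^\ell_\gamma/\ell$ is at least a positive constant independent of $\gamma$.

For part 1, let $n=|\mathcal X|$ and

$$d=\min_{\mathbf w}\max_{\mathbf x\in\mathcal X}|\mathbf w\cdot\mathbf x-1|>0.$$

Cycle through $\mathcal X$ with $r_t=1$, so that $(1-\gamma)y_t=1$. Let $e$ be the largest value of $(1-\gamma)|y_\tau-\hat y_\tau|$ for $t\le\tau<t+n$. Since $\delta_\tau=(y_\tau-\hat y_\tau)-\gamma(y_{\tau+1}-\hat y_{\tau+1})$, each update between these trials changes $(1-\gamma)\mathbf w\cdot\mathbf x$ by at most $2e$, for every $\mathbf x\in\mathcal X$. Thus $|(1-\gamma)\mathbf w_t\cdot\mathbf x-1|\le2ne$ on $\mathcal X$. This gives $e\ge d/(2n)$, and so $L^\ell_\gamma\ge\lfloor\ell/n\rfloor d^2/(4n^2)$.

For part 2, let $R_t=\sum_{\tau<t}r_\tau$. Put $r_1=1$. For $t\ge2$, put $r_t=r_{t-1}$ unless this would make $R_{t+1}^2>(t+1)/2$, in which case reverse the sign. At a reversal, $R_t$ has the sign of $r_{t-1}$ and $|R_t|>\sqrt{(t+1)/2}-1>0$. So reversing decreases $|R|$, and $R_t^2\le t/2$ always holds. The next reversal cannot occur until $R$ has changed sign. The gaps between reversals therefore tend to infinity, and for each $\gamma$ the average of $(1-\gamma)^2y_t^2$ tends to $1$.

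Write $\mathbf g_t=\sum_{\tau<t}r_\tau\mathbf x_\tau=(R_t,Q_t)$. Choose $\phi_1=1$ and $\phi_t=-R_t/Q_t$ for $t\ge2$, so that $\mathbf g_t\cdot\mathbf x_t=0$. Then $\|\mathbf g_2\|^2=2$ and $\|\mathbf g_{t+1}\|^2=\|\mathbf g_t\|^2+\|\mathbf x_t\|^2$. Inductively, $\|\mathbf g_t\|^2\ge t$ and $Q_t^2\ge t/2\ge R_t^2$ for $t\ge2$. So $\phi_t$ is defined and $|\phi_t|\le1$.

The vectors $\mathbf w_t=\eta\mathbf g_t$ satisfy (3) with every prediction equal to zero. By (4), they are the weight vectors of TD(0). ■

## 6 An optimal algorithm

We now allow any algorithm. The algorithms in this section ignore the instances, and the adversaries hold the instance constant, so the results hold for every $\mathcal X$.

For a probability measure $\nu$ on $[0,1)$, define

$$\psi_k:=\int\beta^k\,d\nu(\beta),\qquad \psi(z):=\sum_{k\ge0}\psi_kz^k=\int\frac{d\nu(\beta)}{1-\beta z}.$$

Algorithm $A_\nu$ does the following on trial $t$:

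1. It predicts $\hat y_t(\gamma)=\sum_{s<t}\xi_s\sum_{j\ge0}\gamma^j\psi_{t+j-s}$.
2. It receives $r_t$ and records $\xi_t=r_t-\sum_{s<t}\psi_{t-s}\xi_s$.

Thus $r_t=\sum_{s\le t}\psi_{t-s}\xi_s$. When the $\xi_s$ are bounded, substitution gives

$$y_t(\gamma)-\hat y_t(\gamma)=\psi(\gamma)\sum_{j\ge0}\gamma^j\xi_{t+j}. \tag{14}$$

This rule is the prediction formula of Hansen and Sargent [7] for a moving-average process. Kasa [10] studied a minimax version of their formula at a single discount rate. We show that each $A_\nu$ obeys a bound like Theorem 2 and is the best response to an adversary that uses only $\pm1$.

**Lemma 9:** *If $S$ ends at $\ell$, then*

$$\int L^\ell_\gamma(A_\nu,S)\,\frac{c_\gamma}{\psi(\gamma)}\,d\nu(\gamma)\le\|\mathbf r\|^2 .$$

**Proof** The function $\psi$ is continuous on the closed unit disc except possibly at $1$, and its real part is at least $1/2$. Hence $1/\psi$ is bounded and analytic in the disc. The sequence $\xi$ is therefore square-summable, with generating function $r(z)/\psi(z)$, where $r(z)=\sum_tr_tz^t$.

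For $|z|=1$, let $K_\gamma(z)=(1-\gamma^2)/|1-\gamma z|^2$. Taking real parts in

$$\frac{1-\beta\gamma}{(1-\beta z)(1-\gamma\bar z)}=\frac1{1-\beta z}+\frac1{1-\gamma\bar z}-1$$

gives $(K_\beta+K_\gamma)/2$ on the right. Divide by $1-\beta\gamma$ and integrate over $\beta$ and $\gamma$. For $z\neq1$, the result is

$$|\psi(z)|^2=\int\psi(\gamma)K_\gamma(z)\,d\nu(\gamma). \tag{15}$$

By (14) and Parseval's identity, with $z=e^{i\omega}$,

$$\frac{c_\gamma}{\psi(\gamma)}L^\ell_\gamma\le\frac1{2\pi}\int_0^{2\pi}\psi(\gamma)K_\gamma(z)\frac{|r(z)|^2}{|\psi(z)|^2}\,d\omega .$$

Integrate against $\nu$ and apply (15). ■

For a power series $f$, write $\|f\|^2=\sum_kf_k^2$. We need the following theorem of Kaluza [9]. If $u_0=1$, and $u_k>0$ and $u_k^2\le u_{k-1}u_{k+1}$ for all $k\ge1$, then

$$\Bigl(\sum_{k\ge0}u_kz^k\Bigr)^{-1}=1-\sum_{k\ge1}a_kz^k\quad\text{with all }a_k\ge0 .$$

Our adversary repeats a randomly chosen earlier reinforcement or tosses a new coin. Processes of this kind were studied by Hammond and Sheffield [6].

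**Lemma 10:** *Let $\nu$ have finite support. There is a random sequence of reinforcements in $\{-1,+1\}$ on which every algorithm satisfies, for all $t$ and $\gamma$,*

$$(1-\gamma)^2\,\mathrm E(y_t-\hat y_t)^2\ge\frac{\psi(\gamma)^2}{c_\gamma\|\psi\|^2}.$$

**Proof** By the Cauchy–Schwarz inequality, Kaluza's theorem applies to both $(\psi_k)$ and $(\psi_k^2)$. (If $\nu$ is concentrated at $0$, its conclusion is trivial.) Call the resulting coefficients $a_k$ and $a'_k$. Letting $z\uparrow1$ shows that $\sum a_k<1$ and $\sum a'_k=1-1/\|\psi\|^2$.

Given the past, draw $r_t\in\{-1,+1\}$ with mean $\sum_{k=1}^{t-1}a_kr_{t-k}$. The number $\xi_t$ recorded by $A_\nu$ is $r_t$ minus this mean. So the $\xi_t$ are bounded martingale differences, and their variances satisfy

$$1=\mathrm E\,r_t^2=\sum_{k=0}^{t-1}\psi_k^2\,\mathrm E\,\xi_{t-k}^2.$$

Inverting this convolution gives $\mathrm E\,\xi_t^2=1-\sum_{k=1}^{t-1}a'_k\ge1/\|\psi\|^2$.

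By (14), $A_\nu$ predicts the conditional mean of $y_t$, so no algorithm has smaller expected loss. Its expected squared error is at least $\psi(\gamma)^2/((1-\gamma^2)\|\psi\|^2)$. ■

Call a function $\varepsilon:[0,1)\to[0,\infty)$ *forceable* if there is a random bounded sequence $S$ with $\mathrm E\,L^\ell_\gamma(A,S)\ge\varepsilon(\gamma)\ell$ for all $A$, $\gamma$ and $\ell$.

**Theorem 11:** *A function $\varepsilon$ is forceable if and only if some real power series $f$ satisfies*

$$\|f\|\le1\quad\text{and}\quad f(\gamma)\ge\sqrt{c_\gamma\varepsilon(\gamma)}\ \text{ for all }\gamma\in[0,1).$$

*In that case it can be forced with reinforcements in $\{-1,+1\}$.*

**Proof** For a finite set $\Gamma\subset[0,1)$, let $f_\Gamma$ be the series of least norm that satisfies the pointwise constraints on $\Gamma$. The Kuhn–Tucker conditions give

$$f_\Gamma(z)=\sum_{\gamma\in\Gamma}\frac{n_\gamma}{1-\gamma z},\qquad n_\gamma\ge0,$$

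with equality in the constraint wherever $n_\gamma>0$. Consequently $\|f_\Gamma\|^2=\sum_\gamma n_\gamma f_\Gamma(\gamma)$. If $f_\Gamma=0$, then $\varepsilon$ vanishes on $\Gamma$ and there is nothing to check on $\Gamma$. Otherwise, normalize the $n_\gamma$ to a probability measure $\nu$. Then $\psi$ is proportional to $f_\Gamma$.

Suppose that $\varepsilon$ is forceable. Apply Lemmas 9 and 1 to $A_\nu$, take expectations, and let $\ell\to\infty$. This gives

$$1\ge\sum_{\gamma\in\Gamma}\frac{\varepsilon(\gamma)c_\gamma n_\gamma}{f_\Gamma(\gamma)}=\sum_{\gamma\in\Gamma}n_\gamma f_\Gamma(\gamma)=\|f_\Gamma\|^2 .$$

So every finite set of constraints can be met in the unit ball. The ball is weakly compact and the constraints are weakly closed, so all of them can be met at once.

Conversely, if $f$ exists, then $\|f_\Gamma\|\le1$. Lemma 10 gives a distribution on $\{-1,+1\}^{\mathbb N}$ that forces expected loss $\varepsilon(\gamma)$ on every trial, for every $\gamma\in\Gamma$. For fixed $t$, $\gamma$ and deterministic prediction rule, the loss is a continuous function of the sequence in the product topology. Each of these requirements on the distribution is therefore weakly closed. The space of distributions is weakly compact, so one distribution meets them all. ■

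This is the condition stated in the introduction, since we may replace each $f_k$ by $|f_k|$. For a single rate, the largest value of $f(\gamma)^2$ is $1/(1-\gamma^2)$, so the largest forceable loss is $1/(1+\gamma)^2$. For a range of rates we obtain the following.

**Theorem 12:** *The smallest budget of any algorithm is $\pi/2$. For an integer $H\ge2$, let $\varepsilon_H$ be the largest constant loss forceable at all horizons up to $H$. Then*

$$\frac\pi{2\ln H+17}\le\varepsilon_H\le\frac\pi{2\ln H}.$$

**Proof** Let $\nu$ have density $1/(\pi\sqrt{\beta(1-\beta)})$. Then $\psi_k=\binom{2k}k4^{-k}$ and $\psi(z)=(1-z)^{-1/2}$, so

$$\frac{c_\gamma}{\psi(\gamma)}\,d\nu=\frac{1+\gamma}{\pi\sqrt\gamma}\,dm\ge\frac2\pi\,dm .$$

By Lemma 9, $A_\nu$ has budget at most $\pi/2$. The upper bound on $\varepsilon_H$ follows from (2).

For the lower bound, define

$$g(z)=\sqrt2\sum_{k<H}\psi_kz^k+2\sqrt2\sum_{H\le k<2H}\psi_kz^k .$$

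If $\gamma\le1-1/H$, then $\gamma^H\le1/2$. Since $\psi_k$ decreases, $\sum_{k\ge H}\psi_k\gamma^k\le2\sum_{H\le k<2H}\psi_k\gamma^k$. Hence $g(\gamma)\ge\sqrt{2/(1-\gamma)}\ge\sqrt{c_\gamma}$. The standard bound $\psi_k^2\le1/(\pi k)$ gives

$$\|g\|^2\le2+\frac2\pi(1+\ln H)+\frac8\pi\le\frac{2\ln H+17}\pi .$$

Applying Theorem 11 to $g/\|g\|$ gives the lower bound on $\varepsilon_H$.

Finally, (2) shows that every budget is at least $\varepsilon_H\ln H$, which tends to $\pi/2$. ■

## 7 Discussion

A worst-case bound for one discount rate lets the adversary choose a new sequence for each rate. Holding the sequence fixed answers some questions that such bounds leave open.

- *Does prediction become harder as $\gamma$ approaches 1?* When the target is the weighted average, the adversary has only a finite amount of loss to distribute over all horizons. Theorem 11 describes exactly how it can be distributed. This concerns $(1-\gamma)y_t$; the error in the unnormalized sum may still grow.

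- *What does a large table cost?* The states might tell the learner nothing, and they might be arranged to make its estimates stale. Even then, the table and the learning rate together cost only $(1+o(1))\ln(N/\eta)$.

- *Can an extra feature hurt?* Adding finitely-valued features to a constant feature keeps the budget finite, provided $\eta X^2<1$. Adding one bounded real-valued feature can make it infinite.

**Open problems.** Theorems 4 and 7 differ by a term of order $\ln\ln(N/\eta)$. Theorem 5 gives no sharp estimate in terms of the geometry of $\mathcal X$, and we have no characterization for infinite instance sets. Our argument also does not cover TD$^*(\lambda)$ for $\lambda>0$, because its eligibility traces depend on $\gamma$ and need not lie in a finite set.

## Appendix

Here we prove (13). For $\gamma=0$ it follows from the absolute convergence of iterated relaxed projections [5]. We borrow from that subject the device of inducting on the set of vectors used. The additional work is to handle bootstrapping uniformly in $\gamma$.

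Throughout, $C$ denotes a constant that depends only on $\mathcal X$ and $\eta$ and may change from line to line. Let $\theta=\eta X^2<1$. By (4),

$$|\delta_t|\le C(|r_t|+\|\mathbf w_t\|). \tag{16}$$

Call a run *free* if all its reinforcements are zero. A single unit reinforcement, applied to the zero vector, produces a bounded TD error followed by a free run from a bounded vector. By linearity, for each $\gamma$ it suffices to prove (13) for free runs.

**A potential.** Let $E_t(\mathbf w)=\|\mathbf w\|^2-\eta(\mathbf w\cdot\mathbf x_t)^2$. This lies between $(1-\theta)\|\mathbf w\|^2$ and $\|\mathbf w\|^2$. On a free run, (6) with label $\gamma\hat y_{t+1}$ gives

$$E_t(\mathbf w_t)-E_{t+1}(\mathbf w_{t+1})\ge\eta(1-\theta)\delta_t^2+\eta(1-\gamma^2)\hat y_{t+1}^2. \tag{17}$$

For nonempty $Y\subseteq\mathcal X$, define a subspace $W_Y$ as follows. If $\gamma<1$, it consists of the vectors $\mathbf a$ with $\mathbf a\cdot\mathbf x=0$ on $Y$. If $\gamma=1$, it consists of those for which $\mathbf a\cdot\mathbf x$ is constant on $Y$.

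While the instances lie in $Y$, subtracting $\mathbf a\in W_Y$ from every weight vector gives another free run with the same TD errors. If $\gamma<1$, the predictions are also the same. Therefore

$$E_t^Y:=\min_{\mathbf a\in W_Y}E_t(\mathbf w_t-\mathbf a)$$

also decreases by at least the right side of (17). It lies between $(1-\theta)\operatorname{dist}(\mathbf w_t,W_Y)^2$ and $\operatorname{dist}(\mathbf w_t,W_Y)^2$. Since $\hat y_{t+1}-\hat y_t=\delta_t+(1-\gamma)\hat y_{t+1}$, we obtain

$$|\delta_t|+|\hat y_{t+1}-\hat y_t|\le C\sqrt{E_t^Y-E_{t+1}^Y}. \tag{18}$$

**Claim.** *Suppose that the instances of a free run on trials $s,\dots,s'$ form exactly the set $Y$, and that $|\delta_t|+|\hat y_{t+1}-\hat y_t|\le\omega$ for $s\le t<s'$. If $\gamma<1$, suppose also that $|\hat y_s|\le\omega$. Then $E_s^Y\le C\omega^2$.*

Let $Y'$ be the set of instances seen on trials $s,\dots,t$. We show that $\operatorname{dist}(\mathbf w_s,W_{Y'})\le C\omega$ by induction on $|Y'|$. For one instance this is immediate from the hypotheses.

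Suppose that $\mathbf x_{t+1}\notin Y'$, and choose $\mathbf a\in W_{Y'}$ with $\|\mathbf w_s-\mathbf a\|\le C\omega$. Applying (17) to the shifted run gives $\|\mathbf w_t-\mathbf a\|\le C\omega$. Since $|\delta_t|\le\omega$, also $\|\mathbf w_{t+1}-\mathbf a\|\le C\omega$. Hence

$$|\mathbf a\cdot(\mathbf x_{t+1}-\mathbf x_t)|\le|\hat y_{t+1}-\hat y_t|+C\omega\le C\omega .$$

The kernel of the functional $\mathbf a\mapsto\mathbf a\cdot(\mathbf x_{t+1}-\mathbf x_t)$ on $W_{Y'}$ is $W_{Y'\cup\{\mathbf x_{t+1}\}}$. Only finitely many such subspaces and functionals occur, over all $\gamma$. So $\mathbf a$, and hence $\mathbf w_s$, is within $C\omega$ of this kernel. There are at most $|\mathcal X|$ induction steps, which proves the claim.

**The case $\gamma=1$.** We prove $\sum_t|\delta_t|\le C\|\mathbf w_1\|$ for free runs with instances in $Y$, by induction on $|Y|$. If $|Y|=1$, all TD errors vanish.

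Otherwise, divide the run into phases. A phase that starts at $s$ ends at the first $s'$ for which trials $s,\dots,s'$ contain all of $Y$. The next phase starts at $s'$.

Trials $s,\dots,s'-1$ use a proper subset of $Y$. Shift the run by the point of $W_Y$ nearest to $\mathbf w_s$. The induction hypothesis, together with (16) for the last update, gives

$$\sum_{s\le t<s'}|\delta_t|\le C\sqrt{E_s^Y}.$$

The same bound holds for a final incomplete phase.

On a complete phase, (18) and the claim give $E_s^Y\le C(E_s^Y-E_{s'}^Y)$. So $E^Y$ shrinks by a fixed factor in each complete phase, and the phase bounds form a geometric series. This proves (13) for $\gamma=1$.

**The case $\gamma<1$.** We first prove that free runs with instances in $Y$ satisfy

$$(1-\gamma)\sum_t|\hat y_t|\le C\|\mathbf w_1\|, \tag{19}$$

again by induction on $|Y|$. Let $n=\lceil1/(1-\gamma)\rceil$, so that $1\le n(1-\gamma)\le2$. A phase that starts at $s$ now ends at the first $s'\ge s+n$ for which trials $s+n,\dots,s'$ contain all of $Y$.

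Every prediction in the phase is at most $C\sqrt{E_s^Y}$ in absolute value. So the first $n$ trials contribute at most $C\sqrt{E_s^Y}$ to the left side of (19). Trials $s+n,\dots,s'-1$ use a proper subset of $Y$, and there are none if $|Y|=1$. By the induction hypothesis applied to the shifted run, they too contribute at most $C\sqrt{E_s^Y}$. An incomplete phase obeys the same bounds.

On a complete phase, put $d=E_s^Y-E_{s'}^Y$. By (17), some $t$ with $s<t\le s+n$ has $\hat y_t^2\le d/\eta$. Apply (18) and the claim to trials $t,\dots,s'$. This gives

$$E_{s'}^Y\le E_t^Y\le Cd.$$

Again $E^Y$ shrinks by a fixed factor in each complete phase, and (19) follows.

Finally, a free run at rate $\gamma$ is also a run at rate $1$ with reinforcements $-(1-\gamma)\hat y_{t+1}$, and it has the same TD errors. The case $\gamma=1$ of (13), combined with (19), gives $\sum_t|\delta_t|\le C\|\mathbf w_1\|$. This completes the proof of (13). ■
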